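\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{definitn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{clm}{Claim}

\begin{document}
\title{Route Distribution Equilibria and Exposed Rings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the route distribution game of Khoury, Abdallah, Krause and Crichigno, a destination rewards its neighbors for spreading its route, and they pass part of the reward on, stage by stage. Pure subgame-perfect equilibria exist on trees and can fail to exist on rings. We determine how far existence extends, in terms of a single configuration, the \emph{exposed ring}, which can be detected in polynomial time. If a graph with $n$ players and depth $K$ has an exposed ring, then no such equilibrium exists once the reward reaches $(3n)^{2K}$, however ties are broken. Every other graph has an equilibrium at all these rewards under an explicit tie-breaking rule. It also has an equilibrium up to an additive error $2nK$ at every reward and under every rule. A construction, valid for $K$ up to order $n^{1/3}$, shows that a threshold of $n^{\Omega(K)}$ is necessary. Below the threshold, deciding existence under fixed tie-breaking preferences is NP-hard.
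\end{abstract}

\section{Introduction}
A prefix announced in the Border Gateway Protocol (BGP) is stored and propagated by networks that receive nothing for this service. Khoury et al.~\cite{kakc} proposed to pay for it through contracts between neighbors, with no central bank, and asked whether the resulting game has an equilibrium. They treated two families of graphs. On lines and trees, where nobody competes, a pure subgame-perfect equilibrium always exists. On even rings with at least three stages, competition makes best responses cycle when the reward is large. General graphs, and the difficulty of finding equilibria, were left for future work.

These two cases suggest that competition is what destroys equilibrium. We show that a great deal of competition is harmless. The damage is done when two players compete for a node two hops away without competing for any node in between.

\paragraph{The Distribution Model}
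A destination $d$ promises its neighbors a reward $r_d$ for each node that obtains a route through them. Each node accepts the best offer it receives, makes smaller offers to its neighbors one hop further from $d$, and keeps the difference on every node served. We use the full-information game of~\cite{kakc}, with its fixed schedule and pure strategies. There are $n$ players, at distance at most $K$ from $d$.

\paragraph{Our Results}
Call two grandparents $p,q$ of a node $w$ a \emph{bare ring} if no parent of $w$ is adjacent to both. A bare ring is \emph{exposed} unless $p,q$ are neighbors of $d$ and some parent of $w$ has more than one parent.
\begin{enumerate}
\item Without an exposed ring, a subgame-perfect equilibrium exists for every $r_d\ge(3n)^{2K}$ under a tie-breaking rule that favors the parent holding the larger reward. Without a bare ring, it exists for every $r_d$ under that rule (Theorem~\ref{thm:exact}). Exact existence can fail under other rules (Claim~\ref{clm:ties}). However, without an exposed ring there is always an equilibrium up to an error $2nK$, whatever the rule and the reward (Theorem~\ref{thm:approx}).
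\item With an exposed ring, there is no equilibrium up to an error $\varepsilon$ when $r_d\ge(1+\varepsilon)(3n)^{2K}$, under any rule (Theorem~\ref{thm:none}). So on each graph the least possible error is either bounded or linear in $r_d$.
\item The threshold $(3n)^{2K}$ is optimal up to the constant in the exponent, for $K$ up to order $n^{1/3}$ (Theorem~\ref{thm:break}). With fixed tie-breaking preferences, deciding existence is NP-hard already for $K=3$ and $r_d=4$ (Theorem~\ref{thm:np}).
\end{enumerate}

\paragraph{Related work}
The closest work is~\cite{kakc}, and we know of no published extension of its subgame-perfect existence results beyond trees and rings. The model descends from the query incentive networks of Kleinberg and Raghavan~\cite{kr}. That line of work~\cite{arcaute,chen} concerns rewards on random trees, where no node has two suppliers. Our proof of Theorem~\ref{thm:break} borrows the comparison of consecutive reward thresholds from~\cite{kr,kakc}.

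Blume et al.~\cite{blume} prove existence in networks with one layer of price-setting traders, with ties resolved as part of the equilibrium. We treat ties in the same spirit in Theorem~\ref{thm:exact}; the general idea is due to Simon and Zame~\cite{sz}. Jiang et al.~\cite{jiang} study a different multi-tier pricing model on series-parallel networks.

The conflict between captive and contested customers is a classical reason for the absence of pure price equilibria~\cite{varian}. It has been studied on graphs for one layer of sellers who cannot price-discriminate~\cite{bln,hs}. Our players can discriminate among their neighbors, and the conflict reappears two hops away. Schutz~\cite{schutz} proves non-existence in a particular two-tier market with exclusive contracts. The contribution here is a criterion for all graphs, of any depth.

\section{The General Game}\label{sec:game}
Let $G$ be a connected graph consisting of $d$ and $n$ indexed players. \emph{Stage} $k$ is the set $L_k$ of players at distance $k$ from $d$, for $1\le k\le K$, and $K$ is the \emph{depth}. If $i\in L_k$ and $j\in L_{k+1}$ are adjacent, then $i$ is a \emph{parent} of $j$ and $j$ is a \emph{child} of $i$. Grandparents, ancestors and descendants are defined accordingly. Every player counts as its own ancestor and descendant. A player is \emph{multi-homed} if it has at least two parents.

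\paragraph{Assumptions}
As in the multi-stage game of~\cite{kakc}, rewards are integers that strictly decrease along a route, offers go only from parents to children, and a node accepts a highest offer. We write $\rho_i$ for the highest offer made to $i$ and call it the \emph{reward} of $i$. An offer of $0$ means no offer, and $i$ has a route exactly when $\rho_i\ge1$. All players in $L_1$ have reward $r_d$.

\paragraph{Strategy Space:}
Player $i$ offers each child an integer between $0$ and $\bar\rho_i=\max(\rho_i-1,0)$. Different children may receive different offers.

\paragraph{Utility:}
For a node $z$ at stage $k$ or later, let $\pi_k(z)$ be the reward of the stage-$k$ node on the route of $z$, or $0$ if $z$ has no route. If $i\in L_k$ and $z\ne i$ is routed through $i$, then $z$ \emph{yields} $\rho_i-\pi_{k+1}(z)>0$ to $i$. All other nodes yield $0$. The \emph{profit} of $i$ is the sum of these yields. This is the utility of~\cite{kakc} without the term $\rho_i-1$, which the offers of $i$ do not affect.

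\subsection{The Multi-Stage Game and Tie-Breaking}
The stages move in order. Players of one stage move simultaneously, after observing the \emph{history} of all earlier offers. A strategy may depend on the whole history.

\begin{definitn}
A pure strategy profile is an \emph{$\varepsilon$-equilibrium} if, after every history, no player about to move can gain more than $\varepsilon$ by changing its offers. An \emph{equilibrium} is a $0$-equilibrium.
\end{definitn}
Each player moves once, so equilibria are exactly the pure subgame-perfect equilibria. Profits are integers, so we take $\varepsilon$ to be a nonnegative integer.

A \emph{tie-breaking rule} selects one of the highest offers to each node, as an arbitrary function of all offers made so far. Under \emph{fixed preferences}, each node uses a fixed order on its parents.

The \emph{rank rule} maintains a linear order $\succ$ on each stage, starting with the index order on $L_1$. A node breaks ties in favor of the parent of highest rank. For $j\in L_{k+1}$, let $t(j)$ be the highest-ranked of all its parents, whatever they offered. The nodes $j\in L_{k+1}$ are ranked first by reward (larger is higher), then by the rank of $t(j)$, and then by index.

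Our examples use the following form of Bertrand competition.
\begin{lemma}\label{lem:leaf}
Let a childless node $w$ have parents $u,v$ and prefer $u$. The one-shot game in which $u,v$ make offers to $w$ has a pure Nash equilibrium. In every such equilibrium, $w$ is routed through $u$ if $\rho_u\ge\max(\rho_v,2)$, through $v$ if $\rho_v\ge\max(\rho_u+1,2)$, and otherwise has no route.
\end{lemma}
\begin{proof}
In the last case no offer is possible. In the other cases the stated winner can secure a positive profit by making its largest offer, so it wins in every equilibrium. To obtain an equilibrium, let the loser make its largest offer and the winner its smallest winning offer.\qed
\end{proof}

\section{Equilibria on General Graphs}\label{sec:eq}
\begin{definitn}
A \emph{bare ring at stage $k$} is a triple $(p,q,w)$, where $p,q\in L_k$ are distinct grandparents of $w$ and no parent of $w$ is a child of both. It is \emph{exposed} if $k\ge2$, or if $k=1$ and no parent of $w$ is multi-homed.
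\end{definitn}
Shortest paths from $d$ to $w$ through $p$ and through $q$ enclose a cycle of length at least six, hence the name. The first stage is special because its players always hold equal rewards. Both conditions can be tested by enumerating triples.

The rings of~\cite{kakc} with $K\ge3$ have an exposed ring, as does the $3\times3$ grid with $d$ in a corner. There is no bare ring in a tree, or in a graph whose consecutive stages are completely joined. There is also none in a chordal or chordal bipartite graph, wherever $d$ is placed. Indeed, take the path $p,u,w,v,q$ of a bare ring at stage $k$, and close it by a shortest $p$--$q$ path whose interior is at distance less than $k$ from $d$. The only possible chord is $uv$, and neither class contains such a cycle.

Excluding these local configurations has a global consequence.
\begin{lemma}\label{lem:child}
(a) Suppose there is no bare ring at stage $k$ or later. Then any two distinct stage-$k$ ancestors of a node $z$ have a common child that is an ancestor of $z$.

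(b) Suppose there is no exposed ring. Then a node with two ancestors in $L_1$ has a multi-homed ancestor in $L_2$.
\end{lemma}
\begin{proof}
Let $p,q$ be the two ancestors, and choose children $p'$ of $p$ and $q'$ of $q$ that are ancestors of $z$. If $p'=q'$ we are done. Otherwise (a), applied at the next stage by downward induction, gives a common child $w$ of $p',q'$ that is an ancestor of $z$. The triple $(p,q,w)$ is not a bare ring in case (a), and is not an exposed ring in case (b). In both cases some parent of $w$ is the required node.\qed
\end{proof}

Let $M_k(z)$ be the largest reward among the stage-$k$ ancestors of $z$. A profile has \emph{slack $T$ at stage $k$} if, after every history leading to stage $k$, the resulting play satisfies
\[
\pi_k(z)\ge M_k(z)-T\qquad\text{for all $z$ at stage $k$ or later.}
\]
In particular, $z$ then has a route whenever $M_k(z)>T$. The next lemma limits what history-dependent threats can achieve. It is proved in Appendix~\ref{app:slack}.

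\begin{lemma}\label{lem:slack}
Fix any tie-breaking rule. Suppose there is no bare ring at stage $k$ or later, and no player at stage $k$ or later can gain more than $\varepsilon$ after any history. Then the profile has slack $T$ at stage $k$ for an integer $T\ge0$ with
\[
T+\varepsilon+1\le(1+\varepsilon)(3n)^{2(K-k)}.
\]
\end{lemma}

We now construct equilibria. Under the rank rule, let every parent of $j$ other than $t(j)$ make its largest offer to $j$. By Lemma~\ref{lem:child}(a), a node can then be served only by its highest-ranked ancestor in the stage. The offers of a lower-ranked player may still affect a higher-ranked one, since they change the competition further down. We show that there is no influence in the opposite direction. The players of a stage can therefore optimize one at a time, from the lowest rank upward.

\begin{thm}\label{thm:exact}
Let ties be broken by the rank rule. If $G$ has no bare ring, there is an equilibrium for every $r_d$. If $G$ has no exposed ring, there is an equilibrium for every $r_d\ge(3n)^{2K}$.
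\end{thm}
The proof is in Appendix~\ref{app:exact}. Later offers in these equilibria do not depend on which tied offer a node accepts. They therefore remain equilibria if each node is free to choose among its highest offers. If a rule is imposed, on the other hand, exact existence can fail.

\begin{clm}\label{clm:ties}
There is a graph with seven players, fixed preferences and no bare ring that has no equilibrium for any $r_d\ge6$.
\end{clm}
\begin{proof}
The only neighbor of $d$ has children $p,q$. Node $x$ has parents $p,q$ and prefers $p$. Node $v$ has the single parent $q$. Two further nodes have parents $x,v$ and prefer $v$. Consider the subgame with $\rho_p=5$ and $\rho_q=3$, and apply Lemma~\ref{lem:leaf}.

Player $p$ earns $6$ by offering $3$, and at most $4$ by offering $0$, $1$ or $4$. So it offers $2$ or $3$ and wins $x$. Offering $2$ earns $3$ if $q$ offers $2$ to $v$, and $9$ otherwise. Player $q$ earns $2$ by offering $1$ to $v$. By offering $2$ it earns $3$ if $p$ offers $2$, and $1$ if $p$ offers $3$. No pair of offers consists of mutual best responses.\qed
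\end{proof}

The loss caused by ties does not grow with the reward. For a child $j$ of $i\in L_k$, let $b_i(j)$ be the largest reward among the other parents of $j$, or $0$ if there are none. Let $i$ offer $j$
\begin{equation}\label{eq:simple}
\min\{\bar\rho_i,\ b_i(j)+K-k\}.
\end{equation}
\begin{thm}\label{thm:approx}
If $G$ has no exposed ring, then the profile (\ref{eq:simple}) is a $2nK$-equilibrium for every $r_d$ and every tie-breaking rule.
\end{thm}
The proof is in Appendix~\ref{app:approx}.

\subsection{Competition: exposed rings}
An exposed ring cannot be stabilized by the rest of the graph, by the tie-breaking rule, or by threats from later players.

\begin{thm}\label{thm:none}
If $G$ has an exposed ring and $r_d\ge(1+\varepsilon)(3n)^{2K}$, then there is no $\varepsilon$-equilibrium under any tie-breaking rule.
\end{thm}
The proof, in Appendix~\ref{app:none}, takes a deepest exposed ring $(p,q,w)$, so that Lemma~\ref{lem:slack} controls all later play. Each of $p,q$ keeps a large margin on the children that only it can serve. Each would therefore outbid the other for $w$ if their offers were close. So the best offer to a parent of $w$ leads by a wide gap, and the player making it gains by lowering its offers.

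\begin{corollary}
(a) Under the rank rule and for $r_d\ge(3n)^{2K}$, an equilibrium exists if and only if $G$ has no exposed ring.

(b) Under the rank rule, if $d$ has at most two neighbors, an equilibrium exists for every $r_d$ if and only if $G$ has no exposed ring.

(c) Fix $G$ and any tie-breaking rule. The least $\varepsilon$ for which an $\varepsilon$-equilibrium exists is at most $2nK$ if $G$ has no exposed ring, and is $\Theta(r_d)$ as $r_d\to\infty$ otherwise.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:exact}--\ref{thm:none}. In (b), every bare ring is exposed. In (c), all profits lie between $0$ and $nr_d$.\qed
\end{proof}

\subsection{Growth of the Breaking Point, and Small Rewards}
For the three-stage ring, Khoury et al.\ locate the breaking point of equilibrium at $r_d>5$. One might therefore hope to replace $(3n)^{2K}$ by a polynomial. This is impossible even for graphs with a single cycle.

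\begin{thm}\label{thm:break}
Let $K\ge5$ and $N\ge\max(K,6)$. There is a graph of depth $K$ with at most $13N^3$ players and fixed preferences, consisting of a six-cycle with trees attached, that has an exposed ring and has an equilibrium for every $r_d\le(N/3)^{K-4}$.
\end{thm}
In the construction (Appendix~\ref{app:break}), one side of the ring carries trees that become profitable at successively larger rewards. They keep its offer above a $1/\mathrm{poly}(N)$ fraction of $r_d$ over the whole range. The other side has so many captive customers that it never pays to outbid this offer.

For a given small reward, no efficient criterion should be expected.
\begin{thm}\label{thm:np}
Given a graph of depth $3$ with fixed preferences, it is NP-hard to decide whether an equilibrium exists for $r_d=4$.
\end{thm}
The proof is in Appendix~\ref{app:np}.

\section{Discussion}
The existence theorem for trees extends, at large rewards and with suitable tie-breaking, to exactly the graphs without an exposed ring. This class is not closed under taking subgraphs. Adding one node adjacent to $p$, $q$ and $w$ restores equilibrium on the three-stage ring under the rank rule, so more competition can be a remedy.

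Two cases of exact existence remain open. One concerns small rewards on graphs that have bare rings but no exposed ring. The other concerns prescribed fixed preferences on graphs without an exposed ring, where Claim~\ref{clm:ties} shows that further obstructions occur.

All our results use the fixed schedule and pure strategies. As with the long rings of~\cite{kakc}, the subgame that fails in Theorem~\ref{thm:none} may lie off the path of play. The theorem does not exclude Nash equilibria that are not subgame perfect.

\appendix
\section{Proof of Lemma~\ref{lem:slack}}\label{app:slack}
We first derive two inequalities that hold on every graph. Fix a history leading to a stage $k<K$. Assume that the profile has integer slack $T$ at stage $k+1$, and that no stage-$k$ player can gain more than $\varepsilon$. Let $y_j$ be the reward that the profile gives to $j\in L_{k+1}$, and put
\[
Y(z)=M_{k+1}(z),\qquad E=\varepsilon+n(3T+1).
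\]
The symbols $y$ and $Y$ always denote values before a deviation. By the slack assumption, a node $z$ routed through $i\in L_k$ yields at most $\rho_i-Y(z)+T$.

Say that $i$ \emph{raises by $D$} if it offers $y_j+D$ to every child $j$ with $y_j+D<\rho_i$, and nothing to its other children. This deviation has the following property.
\begin{itemize}
\item[$(*)$] If a child $j$ of $i$ is an ancestor of $z$ and $y_j+D\ge Y(z)+T+1$, then after the raise $z$ yields at least $\rho_i-Y(z)-D$ to $i$.
\end{itemize}
This is trivial unless $\rho_i>Y(z)+D$, in which case $j$ is offered $y_j+D$. By the slack assumption, $z$ is then routed through a stage-$(k+1)$ node whose reward exceeds $Y(z)$. That reward has increased, so it comes from $i$ and is at most $Y(z)+D$. This proves $(*)$.

Suppose that $z$ is not routed through $i$, and that a child $x$ of $i$ is an ancestor of $z$. Let $i$ raise by $D=Y(z)-y_x+2T+1$. Property $(*)$ applies to $z$, with $j=x$. Since $D\ge2T+1$, it also applies to every node previously routed through $i$, with $j$ the child on its old route. Each of these at most $n-1$ nodes loses at most $D+T$ in yield. Hence $\varepsilon\ge\rho_i-Y(z)-n(D+T)$, that is,
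\begin{equation}\label{eq:over}
\rho_i\le Y(z)+E+n\,\bigl(Y(z)-y_x\bigr).
\end{equation}
If $x$ has distinct parents $i,i'$, it is not routed through both. Taking $z=x$ gives
\begin{equation}\label{eq:second}
y_x\ge\min(\rho_i,\rho_{i'})-E.
\end{equation}

We now prove the lemma by downward induction. Every profile has slack $0$ at stage $K$. Assume slack $T$ at stage $k+1$. Let $i$ be a stage-$k$ ancestor of $z$ with $\rho_i=M_k(z)$. There is nothing to prove if $z=i$ or if $z$ is routed through $i$.

If $z$ has no route, then $Y(z)\le T$, and (\ref{eq:over}) gives $\rho_i\le T+E+nT$.

If $z$ is routed through $q\in L_k$ with $q\ne i$, then $Y(z)\le\rho_q+T$. By Lemma~\ref{lem:child}(a), some common child $x$ of $i,q$ is an ancestor of $z$, and $y_x\ge\rho_q-E$ by (\ref{eq:second}). So (\ref{eq:over}) gives $\rho_i\le\rho_q+(n+1)(T+E)$.

The profile thus has slack $T'=(n+1)(T+E)$ at stage $k$, and
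\[
T'+\varepsilon+1=(n+1)(3n+1)T+(n+2)\varepsilon+n^2+n+1\le9n^2(T+\varepsilon+1).
\]
This completes the induction.\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
A \emph{state} $s$ at stage $k$ consists of the rewards and the rank order on $L_k$. The \emph{owner} of a node at stage $k$ or later is its highest-ranked ancestor in $L_k$. A set $H$ of players is \emph{sealed} in $s$ if it contains all ancestors of its members, and no node outside $H$ has its owner in $H$. Intersections of sealed sets are sealed. Two states \emph{agree on $H$} if they give $H\cap L_k$ the same rewards and the same relative order.

\begin{lemma}\label{lem:local}
Suppose there is no bare ring at stage $k$ or later. There are strategies for stages $k,\dots,K$, depending only on the current state, from which no player at these stages can ever deviate profitably, and which have the following properties for nodes at these stages.
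\begin{enumerate}
\item[(i)] From any stage-$k$ state, every node that gets a route is routed through its owner.
\item[(ii)] If two stage-$k$ states agree on a set $H$ that is sealed in both, then the same nodes of $H$ get a route from both.
\end{enumerate}
\end{lemma}
Let $\nu_j(s)$ count the nodes routed through $j\in L_k$ from state $s$, including $j$ if it has a route. In the situation of (ii), the nodes owned by $j\in H$ lie in $H$ and are the same in both states. So (i) and (ii) imply:
\begin{enumerate}
\item[(iii)] In the situation of (ii), $\nu_j$ is the same in both states for every $j\in H\cap L_k$.
\end{enumerate}

\begin{proof}
The case $k=K$ is trivial. Assume the lemma at stage $k+1$, and fix a stage-$k$ state $s$. For $i\in L_k$ let $C_i=\{j\in L_{k+1}:t(j)=i\}$. For $j\in L_{k+1}$ let $f_j$ be the largest $\bar\rho_q$ over parents $q\ne t(j)$, or $0$ if there are none. Call an integer vector $y$ on $L_{k+1}$ \emph{admissible} if $f_j\le y_j\le\bar\rho_{t(j)}$ for all $j$. These intervals are nonempty because rank respects reward. Let $s(y)$ be the next state when the rewards are $y$. By the definition of the rank rule, it does not depend on who made the offers.

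\smallskip\noindent\textbf{Ownership is inherited.}
Let $y$ be admissible, and let $z$, at stage $k+1$ or later, have owner $i$ in $s$ and owner $j$ in $s(y)$. We claim that $j\in C_i$. Otherwise $q=t(j)$ is an ancestor of $z$ with $i\succ q$. Lemma~\ref{lem:child}(a) gives a common child $x$ of $i,q$ that is an ancestor of $z$. All parents of $x$ are ancestors of $z$, so $t(x)=i$. Thus $y_x\ge f_x\ge\bar\rho_q\ge y_j$ and $t(x)\succ t(j)$. This gives $x\succ j$, a contradiction.

Consequently a set $H$ sealed in $s$ is sealed in $s(y)$. Indeed, the new owner of a node outside $H$ is a child of a node outside $H$, so it lies outside $H$. Also, $H\cap L_{k+1}$ is the union of the sets $C_i$ with $i\in H\cap L_k$.

\smallskip\noindent\textbf{The strategies.}
For admissible $y$ put
\[
U_i(y)=\sum_{j\in C_i}(\rho_i-y_j)\,\nu_j(s(y)).
\]
Let $H_i$ be the set of players with no stage-$k$ ancestor ranked above $i$. It is sealed in $s$, hence in every $s(y)$. By (iii) at stage $k+1$, $U_i(y)$ depends only on the coordinates in the sets $C_q$ with $q\preceq i$.

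Define $y^*$ by going through $L_k$ from the lowest rank upward. Given the coordinates already chosen, let $y^*$ on $C_i$ be the lexicographically first admissible choice that maximizes $U_i$. Player $i$ offers $y^*_j$ to each $j\in C_i$, and $\bar\rho_i$ to its other children. The next rewards are then $y^*$, and every $j$ with $y_j^*>0$ accepts the offer of $t(j)$. So $i$ earns $U_i(y^*)$. Property (i) follows from (i) at stage $k+1$ and the inheritance of ownership.

\smallskip\noindent\textbf{No deviation is profitable.}
Let $i$ change its offers. A child $j\notin C_i$ is unaffected, because $t(j)$ offers it at least $\bar\rho_i$ and wins ties. A child $j\in C_i$ gets the larger of $f_j$ and the new offer. The new reward vector $y$ is therefore admissible and equals $y^*$ outside $C_i$. Player $i$ collects some of the nonnegative terms of $U_i(y)$, and $U_i(y)\le U_i(y^*)$.

\smallskip\noindent\textbf{Property (ii).}
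Let $s,s'$ agree on a set $H$ sealed in both. For $i\in H\cap L_k$, the set $C_i$, its admissible intervals, and the set $H\cap H_i$ are the same in both states. The set $H\cap H_i$ is sealed in both states and in all their admissible successors. By (iii) at stage $k+1$, $U_i$ is in both states the same function of the coordinates in $H\cap H_i\cap L_{k+1}$. Going through $H\cap L_k$ from the lowest rank upward, we find that the two vectors $y^*$ coincide on $H\cap L_{k+1}$. The two next states thus agree on $H$, which is sealed in both. Now apply (ii) at stage $k+1$.\qed
\end{proof}

With $k=1$, Lemma~\ref{lem:local} proves the first assertion of the theorem. For the second, we may assume $K\ge3$. Let $R=r_d\ge(3n)^{2K}$, and use the strategies of Lemma~\ref{lem:local} from stage $2$ on. By Lemma~\ref{lem:slack} they have slack $T<(3n)^{2(K-2)}$ at stage $2$. In particular $R>n(T+2)$.

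Let $Z$ be the set of nodes with a multi-homed ancestor in $L_2$. By Lemma~\ref{lem:child}(b), every other node at stage $2$ or later has exactly one ancestor in $L_1$. Let $Q_p$ be the set of those whose ancestor is $p$.

Every stage-$1$ player offers $R-1$ to its multi-homed children. A unilateral change in these offers leaves the next state unchanged and can only lose children. It therefore suffices to consider offers to children with a single parent. Call these offers \emph{moderate} if they are at most $R-2$.

Suppose that all of them are moderate. Each node of $Z$ then has a multi-homed owner in $L_2$, which does not depend on the moderate offers. The node has a route because $R-1>T$, and by (i) the route passes through this owner. So profits from $Z$ are constant. Moreover, each set $Q_p\cup\{p\}$ is sealed in the stage-$2$ state. By (iii), the profit of $p$ from $Q_p$ depends only on its own offers. Let every $p$ choose moderate offers maximizing that profit.

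It remains to exclude an offer of $R-1$ by $p$ to a child $u$ with a single parent. Let $m=|Q_p|$. After such a deviation, $u$ yields $1$. Each node of $Z$ yields at most $1$ by (i), since its owner has reward $R-1$. So $p$ earns at most $(m-1)R+n$. The moderate offers $T+1$ reach all of $Q_p$ and earn at least $m(R-T-1)$, which is larger because $R>n(T+2)$.\qed

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
We first show that the profile (\ref{eq:simple}) has slack $K-k$ at each stage $k\ge2$. This is clear for $k=K$. Put $g=K-k$ and assume slack $g-1$ at stage $k+1$. Let $z$ be at a stage later than $k$, and let $i$ be a stage-$k$ ancestor with $\rho_i=M_k(z)$. If $z$ has no route, then
\[
\min(\rho_i-1,\,g)\le M_{k+1}(z)\le g-1,
\]
so $\rho_i\le g$. If $z$ is routed through $q\in L_k$ with $q\ne i$, the common child from Lemma~\ref{lem:child}(a) gives
\[
\min(\rho_i-1,\,\rho_q+g)\le M_{k+1}(z)\le(\rho_q-1)+(g-1),
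\]
so $\rho_i<\rho_q+g$. This proves slack $g$ at stage $k$.

Now fix $1\le k<K$, a history, a player $i\in L_k$, and a descendant $z\ne i$. Again put $g=K-k$. Let $b$ be the largest reward among the other stage-$k$ ancestors of $z$, or $0$ if there are none. Put $a=\max(\rho_i-b,0)$.

\emph{Under the profile, $z$ yields at least $a-g$ to $i$.} We may assume $\rho_i>b+g$. Then $i$ offers $b+g$ to some ancestor of $z$. This is clear if $i$ is the only stage-$k$ ancestor. Otherwise $k\ge2$, since rewards at stage $1$ are equal, and Lemma~\ref{lem:child}(a) supplies the child. No offer of $i$ to an ancestor of $z$ exceeds $b+g$, and no such offer of another stage-$k$ player exceeds $b$. Slack $g-1$ gives $b+1\le\pi_{k+1}(z)\le b+g$. So $z$ is routed through $i$ and yields at least $a-g$.

\emph{After any deviation by $i$, $z$ yields at most $a+g$.} This is clear if $b=0$. Otherwise a player other than $i$ offers at least $\min(\rho_i,b)-1$ to a stage-$(k+1)$ ancestor of $z$. This follows from Lemma~\ref{lem:child}(a) if $k\ge2$, and from Lemma~\ref{lem:child}(b) if $k=1$. Hence $\pi_{k+1}(z)\ge\min(\rho_i,b)-g$, as required.

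Summing over $z$, a deviation gains at most $2gn\le2nK$.\qed

\section{Proof of Theorem~\ref{thm:none}}\label{app:none}
Suppose an $\varepsilon$-equilibrium exists. Choose an exposed ring $(p,q,w)$ whose stage $k$ is as large as possible. There is no bare ring at a later stage, so Lemma~\ref{lem:slack} gives slack $T$ at stage $k+1$ with $T+\varepsilon+1\le(1+\varepsilon)(3n)^{2K-4}$. Put $E=\varepsilon+n(3T+1)$ and $R=r_d-k+1$. Then $T+1\le E$, and
\[
4n^3E\le12n^4(1+\varepsilon)(3n)^{2K-4}\le\tfrac{4}{27}\,r_d\le R.
\]

If $k=1$, let $S=L_1$ and take the initial history. If $k\ge2$, let $S=\{p,q\}$ and take the history in which all offers are as large as possible, except that nodes of $L_k\setminus S$ receive none. In both cases the players in $S$ have reward $R$, and the other players in $L_k$ have reward $0$. We use the notation $y,Y$ and the inequalities of Appendix~\ref{app:slack} at this history.

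Call a node of $L_{k+1}$ \emph{captive} if it has exactly one parent in $S$, and \emph{shared} if it has more. The remaining nodes of $L_{k+1}$ have reward $0$. By (\ref{eq:second}), shared nodes have reward at least $R-E$. Call a node at stage $k+1$ or later \emph{free} if it has no shared ancestor. Since the ring is exposed, $w$ is free.

\smallskip\noindent\textbf{Step 1: margins on captive nodes are large.}
Let $u$ be a captive child of $i\in S$. Let $i$ raise by $2T+1$, except that it offers $1$ to $u$. The proof of $(*)$ still applies for $j\ne u$. So each node previously routed through $i$ but not through $u$ loses at most $3T+1$ in yield. The nodes previously routed through $u$ yielded at most $n(R-y_u)$ in total, and $u$ alone now yields $R-1$. Therefore
\[
\varepsilon\ge R-1-n(R-y_u)-(n-1)(3T+1).
\]
It follows that $R-y_u\ge(R-E)/n\ge3n^2E$. Hence $R-Y(z)\ge3n^2E$ for every free $z$.

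\smallskip\noindent\textbf{Step 2: losing offers are far behind.}
Put $g=2nE$. Let $z$ be free and not routed through $i'\in S$, and let a child $x$ of $i'$ be an ancestor of $z$. By (\ref{eq:over}) and Step~1,
\begin{equation}\label{eq:gap}
Y(z)-y_x\ge(3n^2E-E)/n\ge g.
\end{equation}
The node $w$ is not routed through both $p$ and $q$, so $Y(w)\ge g$. Thus some parent $u$ of $w$ has $y_u\ge g$. It is a captive child of some $i\in S$.

\smallskip\noindent\textbf{Step 3: player $i$ gains by lowering its offers.}
Let $i$ offer nothing to its shared children, and offer
\[
\max(y_j-g,0)+T+1
\]
to each captive child $j$. These offers are allowed, since they are at most $\max(y_j,g)\le R-1$. Consider a node $z$ previously routed through $i$.

If $z$ is not free, then $Y(z)\ge R-E$. Its old yield, and hence the loss on it, is at most $E+T$.

If $z$ is free, put $c=\max(Y(z)-g,0)$, which is less than $Y(z)$. By (\ref{eq:gap}), every stage-$(k+1)$ ancestor of $z$ that is not a child of $i$ has reward at most $c$, before and after the deviation. So $Y(z)$ was attained at a captive child of $i$, and the new maximum is $c+T+1$. By the slack assumption, $z$ is now routed through a stage-$(k+1)$ node with reward above $c$, hence still through $i$. That reward is at most $c+T+1\le\max(Y(z),T+1)$. The old one was at least $\max(Y(z)-T,1)$. So the loss on $z$ is at most $T$.

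Finally, the yield of $u$ increases by $g-T-1$. The deviation therefore gains at least
\[
g-(T+1)-(n-1)(E+T)\ \ge\ 2nE-E-2(n-1)E\ =\ E\ >\ \varepsilon,
\]
a contradiction.\qed

\section{Proof of Theorem~\ref{thm:break}}\label{app:break}
\textbf{The trees.}
Let $B_0$ be a root with $N$ children, one of which has a child of its own. Obtain $B_{h+1}$ by placing a new root above the root of $B_h$. Then $B_h$ has $S_h=N+h+2$ nodes. In these trees, let each player make to each child an optimal offer that, among optimal offers, reaches the most nodes.

Let $D_h(y)$ be the number of nodes of $B_h$ that get a route when its root has reward $y$. Then $D_h(0)=0$, $D_0(1)=1$, $D_0(2)=N+1$, and $D_0(y)=N+2$ for $y\ge3$. For $y\ge1$ we have $D_{h+1}(y)=1+D_h(x)$, where $x$ maximizes $(y-x)D_h(x)$.

Each $D_h$ is nondecreasing, because increasing $y$ adds more profit to an offer that reaches more nodes. By induction its values lie in $\{0,\dots,h+1\}\cup\{S_h-1,S_h\}$. Let $J_h$ and $F_h$ be the least rewards at which $D_h$ is at least $S_h-1$ and $S_h$, respectively. Thus $J_0=2$ and $F_0=3$. For $h\le K-5$ we claim that
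\begin{equation}\label{eq:rec}
J_{h+1}\le2J_h,\qquad N(F_h-J_h)\le F_{h+1}\le2NF_h.
\end{equation}
At reward $2J_h$, the offer $J_h$ earns at least $J_h(N+h+1)$. An offer reaching at most $h+1$ nodes earns less than $2J_h(h+1)$, which is smaller. This gives the first inequality. At reward $y=S_hF_h\le2NF_h$, the offer $F_h$ earns $y(S_h-1)$, more than any offer that misses a node. This gives the last inequality. At reward $y=F_{h+1}$, optimality gives $(y-F_h)S_h\ge(y-J_h)(S_h-1)$. So $y\ge F_h+(S_h-1)(F_h-J_h)$, which gives the middle inequality.

If $F_h\ge\frac32J_h$, then (\ref{eq:rec}) and $N\ge6$ give $F_{h+1}\ge\frac N3F_h\ge3J_h\ge\frac32J_{h+1}$. By induction, $F_{K-4}\ge(N/3)^{K-4}$.

\smallskip\noindent\textbf{The graph.}
Take the cycle $d,p,u,w,v,q$, where $w$ prefers $u$. Make the roots of $B_0,\dots,B_{K-5}$ children of $u$, and attach $m=12N^3$ leaves to $v$. The depth is $K$, and $(p,q,w)$ is an exposed ring. The node $u$ has at most $2N^2$ descendants, so $n\le13N^3$.

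From stage $2$ on, use the strategies above on the attached trees and Lemma~\ref{lem:leaf} for the offers to $w$. Profits from different children are independent, so these strategies are optimal after every history. It remains to find mutual best responses for $p,q$ when $R=r_d\le F_{K-4}$. If $R\le2$, both make their largest offer. Assume $R\ge3$.

\smallskip\noindent\textbf{The first stage.}
Let $q$ offer $2$, and let $y$ be a best response of $p$. Write $D(x)$ for the number of nodes that $p$ serves by offering $x$. Then $D(1)=1$, and for $x\ge2$,
\[
D(x)=2+\sum_{h=1}^{K-4}\bigl(D_h(x)-1\bigr)\ge3.
\]
Since $3(R-2)>R-1$, we have $2\le y<F_{K-4}$. Let $h\ge1$ be least with $y<F_h$. Then $F_{h-1}\le\frac32y$, also when $h=1$, and so $F_h\le3Ny$. Moreover $D(y)+1\le D(F_h)\le2N^2$. Optimality of $y$ gives
\[
(R-y)D(y)\ge(R-F_h)\bigl(D(y)+1\bigr),
\]
an inequality that is trivial if $F_h\ge R$. Hence $R\le F_h(D(y)+1)\le6N^3y$.

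Player $q$ earns $(R-2)(m+1)$. Offers below $2$ earn at most $R-1$, which is less. Offers between $3$ and $y$ reach the same nodes at a smaller margin. An offer above $y$ wins $w$ and earns at most $(R-y-1)(m+2)$. Its gain is therefore at most
\[
R-(y-1)(m+1)\le6N^3y-\tfrac y2\cdot12N^3=0.
\]
So the offer $2$ is a best response.\qed

\section{Proof of Theorem~\ref{thm:np}}\label{app:np}
A \emph{switch} $a$ consists of a player $p_a\in L_1$, its only child $u_a$, and $\ell_a\ge1$ leaves attached to $u_a$. A \emph{link} $(a,b)$ of weight $\omega_{ab}$ consists of $\omega_{ab}$ childless nodes with parents $u_a,u_b$, all preferring $u_a$. By Lemma~\ref{lem:leaf}, every stage-$2$ subgame has an equilibrium, and all its equilibria give the same routes. So only the first stage matters.

With $r_d=4$, player $p_a$ earns at most $3$ by offering $0$ or $1$, and at least $4$ by offering $2$. It therefore offers $2+\sigma_a$ with $\sigma_a\in\{0,1\}$. A link $(a,b)$ is served by $u_b$ if $(\sigma_a,\sigma_b)=(0,1)$, and by $u_a$ otherwise. The advantage to $p_a$ of $\sigma_a=1$ over $\sigma_a=0$ is thus
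\begin{align*}
A_a&=-(1+\ell_a)+\sum_{(a,b)}\omega_{ab}(2\sigma_b-1)+\sum_{(c,a)}\omega_{ca}(1-\sigma_c)\\
&=\theta_a+2\sum_{(a,b)}\omega_{ab}\sigma_b-\sum_{(c,a)}\omega_{ca}\sigma_c
\end{align*}
for a constant $\theta_a$. We can give $\theta_a$ any integer value. To lower it, add leaves. To raise it by $\omega$, add a link $(c,a)$ of weight $\omega$ from a new switch with $\ell_c=\omega$. That switch always has $A_c<0$, so $\sigma_c=0$.

Take a 3SAT formula with $m$ clauses, each on three distinct variables, and put $W=8m+1$. For each variable $x$, create switches $x_0,x_1,x_2$ with $\theta=-W$, and links $(x_t,x_{t+1})$ of weight $2W$, with indices modulo $3$. For each clause, create switches $a,b$ and a link $(a,b)$ of weight $2$. Add a link $(a,x_0)$ of weight $2$ for each positive literal $x$ of the clause, and a link $(x_0,a)$ of weight $4$ for each negative literal $\neg x$. Put $\theta_b=1$ and $\theta_a=4e-2$, where $e$ is the number of negative literals. The graph has polynomial size.

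For a variable switch, $A_{x_t}$ differs from $-W+4W\sigma_{x_{t+1}}-2W\sigma_{x_{t-1}}$ by at most $8m<W$. Its unique best response is $\sigma_{x_t}=\sigma_{x_{t+1}}$. So the three switches are best responding exactly when they agree, and we read their common value as the truth value of $x$.

For a clause with $\tau$ true literals,
\[
A_a=-2+4\sigma_b+4\tau,\qquad A_b=1-2\sigma_a.
\]
If $\tau\ge1$, then $(\sigma_a,\sigma_b)=(1,0)$ is a pair of best responses. If $\tau=0$, best responses require both $\sigma_a=\sigma_b$ and $\sigma_b=1-\sigma_a$, which is impossible. An equilibrium therefore exists if and only if the formula is satisfiable.\qed

\end{document}
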